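# Likelihood-Free Hypothesis Testing without an Exact Simulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two black-box simulators generate distributions that are $\epsilon$ apart in $\ell_1$, and real data come from a distribution within $\eta$ of one of them. For arbitrary distributions on $k$ symbols, we determine up to constant factors how many simulated samples $n$ and real samples $m\le n$ are needed to tell which one. The known trade-off for exact simulators persists until $m\approx\eta^{-2}$, after which real samples help only logarithmically. As consequences, we obtain the sample complexity of selecting the better of two generative models from samples alone, and we close the logarithmic gap for tolerant closeness testing. For Hölder densities we determine the trade-off up to logarithmic factors.

## 1 Introduction

Many models can be sampled but not evaluated. Examples include physics simulators and implicit generative networks. A basic task is to decide which of two such models explains a small set of real observations. Simulated samples are usually cheaper than real ones, so it matters how far one kind can replace the other.

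Gerber and Polyanskiy (2024) answered this question when one of the simulators is exactly right. They found a polynomial trade-off between the two sample sizes, under which the task can be solved with far too few simulations to learn either model. They also showed that the trade-off is stable under small $\ell_2$ perturbations. That form of robustness does not cover total variation error, such as a small fraction of outliers concentrated on a few symbols. To our knowledge, the trade-off under total variation error has remained open.

We settle this problem for arbitrary discrete distributions whenever real samples are no more numerous than simulated ones. Misspecification adds a single term to the number of simulations,
$$\frac{k}{\log(e+m\eta^2)}\Big(\frac{\eta}{\epsilon^2}+\frac{\eta^2}{\epsilon^4}\Big).$$
In particular, if $\eta$ is a fixed fraction of $\epsilon$, testing takes nearly as many simulations as learning the simulators.

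## 2 Related Work

Classifying a test sequence from two training sequences goes back to Ziv (1988) and Gutman (1989), and Kelly et al. (2013) studied it on large alphabets. Gerber and Polyanskiy (2024) and Gerber et al. (2023a) obtained the minimax trade-off for exact simulators. Gerber et al. (2023b) allow misspecification in a kernel norm, and Kumar et al. (2026) study an asymmetric variant. When the two models are known explicitly, total variation error is handled by the tests of Huber (1965) and Scheffé (see Devroye and Lugosi, 2001). Learning both models first therefore solves our problem with $m\asymp\epsilon^{-2}$ and $n\asymp k/\epsilon^2$.

A second line of work is tolerant testing, which asks whether two distributions are $\eta$-close or $\epsilon$-far. A tolerant tester solves our problem with $m=n$. For $\eta\asymp\epsilon$, the rate $k/(\epsilon^2\log k)$ comes from Valiant and Valiant (2011) and Jiao et al. (2018). Canonne et al. (2022) discovered that $\eta/\epsilon^2$ governs the general case, and gave upper and lower bounds that differ by a factor $\log k$. Kania et al. (2025) study one-sample tolerant testing in Gaussian and smooth models. These results do not describe the regime $m\ll n$.

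Several of our tools have precedents. Weighting symbols by the sign of a count difference is the method of Gerber et al. (2023a). Trigonometric debiasing under Gaussian noise is due to Lepski et al. (1999). Lower bounds by moment matching appear there and in Cai and Low (2011), Wu and Yang (2016) and Canonne et al. (2022). Hiding a signal among shared heavy symbols follows Batu et al. (2013) and Chan et al. (2014). What we add is a debiased weight that needs no real data, a clipping rule that makes this weight safe under contamination, and a prior that captures the joint dependence on $m$ and $\eta$.

## 3 Problem Formulation

Distances are measured in $\|\cdot\|_1$, which is twice the total variation distance $\mathrm{TV}$. Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide constant factors.

### 3.1 Formal Setting

Let $p,q,r$ be unknown distributions on $\{1,\dots,k\}$, $k\ge2$, with $\|p-q\|_1\ge\epsilon$. We call $p,q$ the *simulators* and $r$ the *real distribution*. A test knows $k,\epsilon,\eta$. It receives $n$ independent samples from each simulator and $m$ from $r$, and must decide between
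$$H_0:\ \|r-p\|_1\le\eta\qquad\text{and}\qquad H_1:\ \|r-q\|_1\le\eta .$$
The pair $(n,m)$ is *feasible* if some randomized test errs with probability at most $1/3$ on every such triple. Our **goal** is to describe the feasible pairs.

We write
$$u_i=p_i-q_i,\quad v_i=p_i+q_i,\quad w_i=r_i-p_i,\quad \kappa=\eta/\epsilon^2,\quad L=\log(e+m\eta^2).$$

### 3.2 Main Assumptions

If $\epsilon\le2\eta$, both hypotheses can hold at once. We therefore require a margin.

**Assumption 1** *(Margin).* $\epsilon\ge(2+\gamma)\eta$ for a fixed $\gamma\in(0,1]$.

**Assumption 2** *(Scarce real data).* $m\le n$.

Assumption 2 describes the usual situation in simulation-based inference, and we say explicitly when a result does not need it. The next assumption is used only in Theorem 5, where the alphabet is replaced by $[0,1]^d$.

**Assumption 3** *(Smooth simulators).* For fixed $\beta>0$ and $C_H>1$, the simulators have densities on $[0,1]^d$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $C_H$. Those of order $\lceil\beta\rceil-1$ are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $C_H$. The real distribution is arbitrary.

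## 4 Methodology

If the simulators were known, we could estimate $\sum_i \mathrm{sign}(u_i)(2r_i-p_i-q_i)$. Under $H_0$ this is within $2\eta$ of $\|u\|_1$, because the weights are bounded by one. Empirical signs are also bounded, but they lose signal when simulations are few. We instead use weights that may be large but whose *expectations* are bounded by one.

### 4.1 Smoothed Sign Estimation

Define
$$F(z)=\frac2\pi\int_0^z\frac{1-\cos y}{y^2}\,dy=\frac2\pi\int_0^1(1-t)\frac{\sin(tz)}{t}\,dt .$$
The two expressions agree because they vanish at zero and have the same derivative. The function $F$ is odd and increasing, and $F(\infty)=1$. For $D\ge1$, put
$$F_D(z)=\frac2\pi\int_0^1(1-t)\,e^{Dt^2}\,\frac{\sin(t\sqrt D z)}{t}\,dt .$$
The factor $e^{Dt^2}$ undoes the smoothing caused by Gaussian noise of variance two.

To apply this to counts, we use the Poisson mixture representation of the noncentral chi-square law (Johnson et al., 1995, Chapter 29). If $X\sim\mathrm{Poi}(x)$ and, given $X$, the variable $\Xi\ge0$ satisfies $\Xi^2\sim\chi^2_{2X+1}$, then
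$$\Xi\ \overset{d}{=}\ \big|\sqrt{2x}+N(0,1)\big|.\tag{1}$$

### 4.2 Weight Learning on Simulators

> **Algorithm 1** Learn-Weights$(n,D)$
> 1. Draw $\mathrm{Poi}(n)$ samples from each of $p$ and $q$. Let $X_i,Y_i$ be the counts of symbol $i$.
> 2. Independently draw $\Xi_i,\Xi_i'\ge0$ with $\Xi_i^2\sim\chi^2_{2X_i+1}$ and $\Xi_i'^2\sim\chi^2_{2Y_i+1}$.
> 3. Return $g_i=F_D(\Xi_i-\Xi_i')\,F_D(\Xi_i+\Xi_i')$ and $s_i=\mathrm{sign}(X_i-Y_i)$, where $\mathrm{sign}(0)=0$.

**Learn-Weights** (Algorithm 1) returns two weights per symbol. The next proposition shows that, in expectation, $g_i$ has the guarantee of an empirical sign computed from $nD$ samples. Let $\omega_i(N)=\sqrt{v_i/N}+1/N$.

**Proposition 1.** *The pairs $(g_i,s_i)$ are independent, $|g_i|\le e^{2D}$ and $|\mathbb Eg_i|\le1$. Both $\mathbb Eg_i$ and $\mathbb Es_i$ have the sign of $u_i$, and*
$$|\mathbb Eg_i|\ge\frac{|u_i|}{|u_i|+120\,\omega_i(nD)},\qquad |\mathbb Es_i|\ge\frac{|u_i|}{|u_i|+120\,\omega_i(n)},\qquad u_i^2\,\mathrm{Var}(s_i)\le\frac{4v_i}{n}.$$

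### 4.3 Comparison with Real Data

Let $[y]_\lambda=\max\{-\lambda,\min\{y,\lambda\}\}$.

> **Algorithm 2** Compare$(m,\lambda,g,s)$
> 1. Draw $\mathrm{Poi}(m)$ fresh samples from each of $p,q,r$, with counts $X_i',Y_i',Z_i$.
> 2. Set $h_i(y)=g_i[y]_\lambda+s_i(y-[y]_\lambda)$.
> 3. Compute $T=\frac1m\sum_i\big(h_i(Z_i-X_i')+h_i(Z_i-Y_i')\big)$.
> 4. Return $H_0$ if $T>0$ and $H_1$ otherwise.

**Compare** (Algorithm 2) applies the large weight $g_i$ only to the clipped part of each count difference. Without clipping, contamination on a single symbol could move $T$ by as much as $2e^{2D}\eta$.

The two algorithms need at most $20n$ samples per simulator and $20m$ real samples, except with probability $0.02$, by Chebyshev's inequality. Poisson sample sizes therefore affect only constants.

## 5 Result

Define
$$\Psi=\frac{k}{\epsilon^2\sqrt m}+\frac{k}{\epsilon^4m}+\frac{k(\kappa+\kappa^2)}{\log(e+m\eta^2)} .$$

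**Theorem 2 (Main Theorem).** *There are absolute constants $c,\epsilon_0>0$ and a constant $C=C(\gamma)$ such that the following hold for all $k\ge2$ and $\epsilon\le\epsilon_0$ under Assumption 1.*

*(a) Under Assumption 2, if $m\epsilon^2\ge C$ and $n\ge C\Psi$, then $(n,m)$ is feasible.*

*(b) Under Assumption 2, if $(n,m)$ is feasible, then $m\epsilon^2\ge c$ and $n\ge c\Psi$.*

*(c) Even without Assumption 2, feasibility requires $m\epsilon^2\ge c$ and $n\ge ck(\kappa+\kappa^2)/\log(e+k)$.*

**Proof Sketch.** The full proof is in Appendices A–D and has four steps.

**(1)** Contamination biases $T$ by at most $2\eta$, and the noise in $T$ is $e^{O(D)}/\sqrt m$. We can therefore afford $D\asymp L$.

**(2)** The signal in $T$ is that of a sign test with $nD$ simulations. Comparing it with the bias and the noise gives (a).

**(3)** In the hard instances, $r$ copies one of the two simulators on each symbol. The gap between the simulators follows one law where $r$ copies the right simulator and another where it copies the wrong one. These laws share order $L$ moments.

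**(4)** The simulated data alone have the same law under both hypotheses. This gains a factor $m/n$ in the squared distance between the hypotheses, which becomes $m\eta^2$ times a term exponentially small in the number of shared moments. ∎

The first two terms of $\Psi$ form the known trade-off for exact simulators. The third dominates once $m\gtrsim\eta^{-2}$. When $\eta\ge\epsilon^2$, the condition $n\gtrsim\Psi$ simplifies to
$$n\cdot\frac{\log(1+m\eta^2)}{\eta^2}\ \gtrsim\ \frac{k}{\epsilon^4}.$$
The effective number of real samples is thus $\eta^{-2}\log(1+m\eta^2)$.

Our first consequence is the sample-only version of Scheffé's selection problem. It needs neither a promise on $p,q,r$ nor Assumption 2.

**Corollary 3 (Model selection).** *Fix $\gamma\in(0,1]$ and let $\epsilon\le\epsilon_0/7$. Consider choosing $\hat p\in\{p,q\}$ so that, for all $p,q,r$, with probability at least $2/3$,*
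$$\|\hat p-r\|_1\le(3+\gamma)\min\{\|p-r\|_1,\|q-r\|_1\}+\epsilon .$$
*Up to constants depending on $\gamma$, this is possible if and only if*
$$m\gtrsim\frac1{\epsilon^2}\qquad\text{and}\qquad n\gtrsim\frac{k}{\epsilon^2\log(e+\min\{m\epsilon^2,k\})}.$$

For example, $k^{0.01}/\epsilon^2$ real samples already give all the savings in simulation that unlimited real data can give, up to a constant.

**Corollary 4 (Tolerant closeness testing).** *Fix $\gamma\in(0,1]$, let $(1+\gamma)\eta\le\epsilon\le\epsilon_0/2$, and put $n_0=k(\kappa+\kappa^2)$. The number of samples from each of $p,q$ needed to distinguish $\|p-q\|_1\le\eta$ from $\|p-q\|_1\ge\epsilon$ is, up to constants depending on $\gamma$,*
$$\frac{\sqrt k}{\epsilon^2}+\frac{k^{2/3}}{\epsilon^{4/3}}+\frac{n_0}{\log(e+n_0\eta^2)}.$$

In place of the last term, Canonne et al. (2022) have $n_0/\log k$ as a lower bound and $n_0$ as an upper bound. Neither is tight in general. For constant $\epsilon$ and $\eta=k^{-1/3}\log k$, their bounds are $k^{2/3}$ and $k^{2/3}\log k$, while the answer is $k^{2/3}\log k/\log\log k$.

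**Theorem 5 (Smooth simulators).** *Suppose Assumptions 2 and 3 hold. There are $c,C>0$, depending only on $\beta,d,C_H$, such that the following holds for $\epsilon\le c$ and $\eta\le c\epsilon$. The pair $(n,m)$ is feasible if*
$$m\epsilon^2\ge C\quad\text{and}\quad n\ge C\Big(\frac{\epsilon^{-4-d/\beta}}{m}+\kappa^{2+d/\beta}\log(e+\kappa)\Big),$$
*and only if*
$$m\epsilon^2\ge c\quad\text{and}\quad n\ge c\Big(\frac{\epsilon^{-4-d/\beta}}{m}+\frac{\kappa^{2+d/\beta}}{L^{1+d/\beta}}\Big).$$

Theorems 2 and 5 share an interpretation when $\eta\ge\epsilon^2$. Up to logarithms, the additional cost of misspecification is the cost of learning the simulators to accuracy $\epsilon^2/\eta$.

## 6 Conclusion & Future Work

We determined how simulated and real samples trade off when the simulators are wrong in total variation. The result is sharp up to constants for arbitrary discrete distributions with $m\le n$, and it yields sharp rates for model selection and tolerant closeness testing.

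Two questions remain. For $m>n$ and general $\eta$, we give a lower bound but no full characterization. For Hölder densities, our bounds differ by logarithmic factors.

## Appendix A. Proof of Proposition 1

Independence follows from Poisson sampling. We drop the index $i$.

*Two elementary bounds.* For $0\le z\le3$, the inequality $(1-\cos y)/y^2\ge\frac12-\frac{y^2}{24}$ gives $F(z)\ge z/5$. For $z\ge3$, we have $1-F(z)\le4/(\pi z)\le5/(z+5)$. Hence
$$F(z)\ge\frac{z}{z+5}\qquad(z\ge0).\tag{2}$$
By convexity, $e^{Dt^2}-1\le t^2(e^D-1)$. Thus $|F_D(z)-F(\sqrt Dz)|\le e^D-1$, which gives $|F_D|\le e^D$ and $|g|\le e^{2D}$.

*The mean of $g$.* Let $a=\sqrt{2np}$ and $b=\sqrt{2nq}$. Since $F_D$ is odd, the function $F_D(\xi-\xi')F_D(\xi+\xi')$ is even in each argument. By (1), we may therefore replace $\Xi,\Xi'$ by independent $N(a,1)$ and $N(b,1)$ variables. Their difference and sum are independent Gaussians of variance two. For $G\sim N(\mu,2)$ we have $\mathbb E\sin(t\sqrt DG)=e^{-Dt^2}\sin(t\sqrt D\mu)$. Consequently
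$$\mathbb Eg=F\big(\sqrt D(a-b)\big)\,F\big(\sqrt D(a+b)\big).$$
This lies in $[-1,1]$ and has the sign of $u$.

If $u=0$, all the remaining claims are immediate. By symmetry, assume $u>0$. Then $a^2-b^2=2nu$ and $a+b\le2\sqrt{nv}$, so (2) gives
$$\frac1{\mathbb Eg}\le1+\frac{10(a+b)}{\sqrt D(a^2-b^2)}+\frac{25}{D(a^2-b^2)}\le1+\frac{13\,\omega(nD)}{u}.\tag{3}$$

*The weight $s$.* Chebyshev's inequality gives $\mathbb P(X\le Y)\le v/(nu^2)$. Hence $\mathrm{Var}(s)\le\mathbb E(s-1)^2\le4v/(nu^2)$.

Put $y=u/\omega(n)$. If $y\ge3$, the same inequality gives $\mathbb Es\ge1-2/y^2\ge y/(y+1)$.

If $y<3$, let $\varphi(X,Y)=\mathbb E[g\mid X,Y]$, with $g$ computed for $D=1$. This function is antisymmetric and bounded by $e^2$. The law $P$ of $(X,Y)$ satisfies $P(j,l)\ge P(l,j)$ for $j>l$. Therefore
$$\mathbb E\varphi=\sum_{j>l}\big(P(j,l)-P(l,j)\big)\varphi(j,l)\le e^2\,\mathbb Es .$$
By (3), $\mathbb Es\ge e^{-2}y/(y+13)\ge y/120\ge y/(y+120)$. ∎

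## Appendix B. Proof of Theorem 2

We use three results, which are proved in Appendices C and D.

**Theorem 6 (Compare).** *Run Compare with $\lambda\ge4$ and any independent square-integrable pairs $(g_i,s_i)$ satisfying $|\mathbb Eg_i|\le1$ and $|s_i|\le1$. There are numbers $\alpha_i\in[0,1]$, not depending on $r$, with the following properties.*

*1. If $m|u_i|\le\lambda/4$, then $\alpha_i\le4mv_i/\lambda^2$.*

*2. With probability at least $0.9$, we have $|T-S|\le2\|w\|_1+11\sqrt V$, where*
$$S=\sum_iu_i\big((1-\alpha_i)\mathbb Eg_i+\alpha_i\mathbb Es_i\big),$$
$$V=\sum_i\Big(\frac{r_i+v_i}{m}\,\mathbb E[g_i^2+s_i^2]+\min\Big\{\frac\lambda m,|u_i|+|w_i|\Big\}^2\mathrm{Var}(g_i)+u_i^2\,\mathrm{Var}(s_i)\Big).$$

**Theorem 7 (Signal and noise).** *Let $m\le n$, $\zeta\in(0,\frac1{10}]$ and $D\ge1$. Use the weights of Learn-Weights and $\lambda=\frac{500D}{\zeta}(1+\sqrt{m/k})$. Put $U=\|u\|_1$ and $\Omega=\sqrt{k/(nD)}+k/(nD)$. Then, with $C_1=12500$,*
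$$\frac{U^2}{(1+\zeta)U+720\,\Omega}\le S\le U,\qquad 11\sqrt V\le\frac{C_1e^{3D}}{\zeta\sqrt m}.$$

**Theorem 8 (Lower bound).** *There are absolute constants $c,\epsilon_0>0$ such that, if $\eta\le\epsilon\le\epsilon_0$ and $(n,m)$ is feasible, then $m\epsilon^2\ge c$ and:*

*(i) if $m\le n$, then $n\ge ck\big(\frac1{\epsilon^2\sqrt m}+\frac1{\epsilon^4m}\big)$;*

*(ii) if $m\le n$, then $n\ge ck(\kappa+\kappa^2)/L$;*

*(iii) in all cases, $n\ge ck(\kappa+\kappa^2)/\log(e+k)$.*

**Proof of Theorem 2.** Parts (b) and (c) follow from Theorem 8. For (a), set
$$\zeta=\frac\gamma{10},\qquad \eta_*=\max\Big\{\eta,\frac{C_1e^3}{\zeta^2\sqrt m}\Big\},\qquad D=\frac13\log\frac{\zeta^2\eta_*\sqrt m}{C_1}.$$
Then $D\ge1$ and $D\gtrsim L$, with a constant depending on $\gamma$. For large $C$, the condition $m\epsilon^2\ge C$ gives $\eta_*\le\max\{\eta,\epsilon/3\}$.

Whichever term attains the maximum in $\eta_*$, the condition $n\ge C\Psi$ gives
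$$nD\ge C'k\big(\eta_*/\epsilon^2+\eta_*^2/\epsilon^4\big),$$
where $C'\to\infty$ as $C\to\infty$. Hence $720\,\Omega\le\zeta\epsilon^2/\eta_*$ for large $C$. Theorems 6 and 7 now show that, for all $p,q,r$, with probability at least $0.9$,
$$|T-S|\le2\|r-p\|_1+\zeta\eta_*,\qquad \frac{U^2}{(1+\zeta)U+\zeta\epsilon^2/\eta_*}\le S\le U.\tag{4}$$
We have not yet used Assumption 1.

Under $H_0$ and Assumption 1, we have $U\ge\epsilon\ge(2+10\zeta)\eta_*$. Thus
$$\frac{\eta_*}{S}\le\frac{1+\zeta}{2+10\zeta}+\zeta\le\frac12-\frac\zeta3<\frac1{2+\zeta},$$
and (4) gives $T>0$. Exchanging $p$ and $q$ changes the law of $T$ to that of $-T$, which handles $H_1$. ∎

## Appendix C. Proof of Theorem 6 & Theorem 7

**Proof of Theorem 6.** Write $\langle y\rangle=y-[y]_\lambda$. For $Z\sim\mathrm{Poi}(m\xi)$ independent of $X_i',Y_i'$, define
$$a_i(\xi)=\tfrac1m\mathbb E\big[\langle Z-X_i'\rangle+\langle Z-Y_i'\rangle\big],\qquad b_i(\xi)=\tfrac1m\mathbb E\big[[Z-X_i']_\lambda+[Z-Y_i']_\lambda\big].$$
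The maps $\langle\cdot\rangle$ and $[\cdot]_\lambda$ are odd and nondecreasing. Hence $a_i$ and $b_i$ are nondecreasing, and their sum is $2\xi-v_i$. It follows that
$$|a_i(r_i)-a_i(p_i)|+|b_i(r_i)-b_i(p_i)|=2|w_i|.\tag{5}$$

At $\xi=p_i$, the terms involving $X_i'$ vanish by symmetry. The terms involving $Y_i'$ vanish at $\xi=q_i$ and are monotone in $\xi$. Thus $a_i(p_i)$ and $b_i(p_i)$ are each zero or have the sign of $u_i$, and they sum to $u_i$. We can therefore write $a_i(p_i)=\alpha_iu_i$ and $b_i(p_i)=(1-\alpha_i)u_i$ with $\alpha_i\in[0,1]$. If $u_i=0$, take $\alpha_i=0$.

*Claim 1.* The number $\alpha_i$ is symmetric in $p_i,q_i$, so assume $u_i>0$. For $\xi\in[q_i,p_i]$, the variable $W=Z-Y_i'$ has mean in $[0,\lambda/4]$ and variance at most $mv_i$. Differentiating the Poisson law and applying Chebyshev's inequality gives
$$\frac{d}{d\xi}\,\frac{\mathbb E\langle W\rangle}{m}=\mathbb E\big[\langle W+1\rangle-\langle W\rangle\big]\le\mathbb P(|W|>\lambda-1)\le\frac{4mv_i}{\lambda^2}.$$
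Integrating from $q_i$ to $p_i$ proves the claim.

*Claim 2.* We have $\mathbb E[T\mid g,s]=\sum_i(g_ib_i(r_i)+s_ia_i(r_i))$. Hence $T-S=R_0+R_1+R_2+R_3$, where
$$R_0=\sum_i\Big(\mathbb Eg_i\,\big(b_i(r_i)-b_i(p_i)\big)+s_i\big(a_i(r_i)-a_i(p_i)\big)\Big),\qquad R_1=T-\mathbb E[T\mid g,s],$$
$$R_2=\sum_i(g_i-\mathbb Eg_i)\,b_i(r_i),\qquad R_3=\sum_i(s_i-\mathbb Es_i)\,a_i(p_i).$$
By (5), $|R_0|\le2\|w\|_1$ always.

The function $h_i$ is Lipschitz with constant $\max\{|g_i|,|s_i|\}$, and the counts are independent across symbols. Therefore
$$\mathbb ER_1^2\le\frac4m\sum_i(r_i+v_i)\,\mathbb E[g_i^2+s_i^2].$$
The sums $R_2$ and $R_3$ have independent centered terms. Their coefficients satisfy $|b_i(r_i)|\le2\min\{\lambda/m,|u_i|+|w_i|\}$ and $|a_i(p_i)|\le|u_i|$. Thus $\mathbb E(R_1+R_2+R_3)^2\le12V$, and Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 7.** Let $\Lambda=500D/\zeta$. The bound $S\le U$ is immediate. Proposition 1 and the convexity of $y\mapsto1/(|u_i|+y)$ give
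$$S\ge\sum_i\frac{u_i^2}{|u_i|+120\,\omega_i(nD)+120\,\alpha_i\omega_i(n)}.\tag{6}$$
Since $\sum_iv_i=2$, the Cauchy–Schwarz inequality gives $\sum_i\omega_i(nD)\le2\Omega$. To control $\alpha_i\omega_i(n)$, split the symbols into three groups.

1. Suppose $v_i>D/k$. There are at most $2k/D$ such symbols, so their values $\omega_i(n)$ sum to at most $2\Omega$.
2. Suppose $v_i\le D/k$ and $m|u_i|\le\lambda/4$. Theorem 6 gives $\alpha_i\le4D/\Lambda^2\le1/D$. These values $\alpha_i\omega_i(n)$ sum to at most $(\sqrt{2k/n}+k/n)/D\le2\Omega$.
3. Suppose $v_i\le D/k$ and $m|u_i|>\lambda/4$. Since $m\le n$,
$$|u_i|>\frac\Lambda4\Big(\frac1n+\frac1{\sqrt{nk}}\Big)\ge\frac{\Lambda\,\omega_i(n)}{4\sqrt D},$$
so $120\,\omega_i(n)\le\zeta|u_i|$.

The denominators in (6) therefore sum to at most $(1+\zeta)U+720\,\Omega$. The Cauchy–Schwarz inequality gives the lower bound on $S$.

For $V$, we use $\|u\|_1+\|w\|_1\le4$ to obtain
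$$\sum_i\min\Big\{\frac\lambda m,|u_i|+|w_i|\Big\}^2\le\min\Big\{\frac{k\lambda^2}{m^2},\frac{4\lambda}m\Big\}\le\frac{4\Lambda^2}m .$$
The last step uses the first bound if $m\ge k$ and the second if $m<k$. By Proposition 1,
$$V\le\frac{6e^{4D}+4\Lambda^2e^{4D}+8}{m}\le\frac{5\Lambda^2e^{4D}}{m}.$$
Since $D\le e^D$, the bound on $11\sqrt V$ follows. ∎

## Appendix D. Proof of Theorem 8

We work on the alphabet $\{0,1,\dots,k\}$, which changes only constants. Let $A=10^6$ and $\epsilon_0=1/(4A)$. Given $D\ge1$, set
$$N=100n,\quad x=N/k,\quad\theta=m/n,\quad z=\max\{x,D\},\quad\rho=\sqrt{zD},\quad a=Ax\epsilon\le x/4 .$$
Let $\nu_0,\nu_1$ be probability measures on $[-\min\{x,\rho/2\},\rho/2]$ with
$$\nu_1(|t|\ge a)\ge\frac12,\qquad\int|t|\,d\nu_1\le a,\qquad\int|t|\,d\nu_0\le\frac{x\eta}{100}.\tag{7}$$

We define two priors on unnormalized vectors $p,q,r$. Both set $p_0=q_0=r_0=1$. The other symbols are drawn independently according to the following table.

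| Probability | $(Np_i,Nq_i)$ | $r_i$ under prior 0 | $r_i$ under prior 1 |
|---|---|---|---|
| $x/(2z)$ | $(z,z)$ | $p_i$ | $p_i$ |
| $1/2-x/(2z)$ | $(0,0)$ | $0$ | $0$ |
| $1/4$ | $(x+t,x)$ or $(x,x+t)$, with $t\sim\nu_1$ | $p_i$ | $q_i$ |
| $1/4$ | $(x+t,x)$ or $(x,x+t)$, with $t\sim\nu_0$ | $q_i$ | $p_i$ |

In the last two rows a fair coin chooses the order. We observe independent Poisson counts with means $Np_i$, $Nq_i$ and $\theta Nr_i$. Let $P_j$ be the law of the three counts of one symbol $i\ge1$ under prior $j$, and let $\Delta=\mathrm{TV}(P_0^{\otimes k},P_1^{\otimes k})$.

**Lemma 9.** *There is an absolute $k_0$ such that, if $k\ge k_0$, condition (7) holds and $(n,m)$ is feasible, then $\Delta>0.1$.*

**Proof.** Consider prior 0, as prior 1 is symmetric. Write $|p|$ for total mass and $\bar p=p/|p|$. All total masses are at least one.

We have $\mathbb E\|r-p\|_1\le\eta/400$. Thus, except with probability $0.005$,
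$$\|\bar r-\bar p\|_1\le2\|r-p\|_1\le\eta.$$
Also $\mathbb E|p|,\mathbb E|q|\le3$, so $|p|,|q|\le300$ except with probability $0.02$.

Each symbol has $N|p_i-q_i|\ge a$ with probability at least $1/8$. For large $k_0$, at least $k/10$ symbols do so, except with probability $0.01$. In that case $\|p-q\|_1\ge A\epsilon/10$.

Symbol $0$ shows that $\big|1/|p|-1/|q|\big|\le\|\bar p-\bar q\|_1$. The triangle inequality then gives
$$\|p-q\|_1\le|p|(1+|q|)\,\|\bar p-\bar q\|_1,$$
so $\|\bar p-\bar q\|_1\ge\epsilon$. The normalized triple is therefore an instance of $H_0$ with probability at least $0.96$.

By Chebyshev's inequality, the Poisson counts provide the required $n,n,m$ independent samples from $\bar p,\bar q,\bar r$ with probability at least $0.96$. A feasible test thus errs with probability below $0.42$ under each prior. Symbol $0$ carries no information, so $\Delta\ge0.16$. ∎

**Lemma 10.** *Suppose $m\le n$ and that $\nu_0,\nu_1$ share their first $K\ge1$ moments. Put $\sigma^2=\int t^2\,d(\nu_0+\nu_1)$. Then*
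$$\Delta^2\le200\,m\,e^{12D}4^{-K}\Big(\frac{\sigma^2}{x\rho}\Big)^2.$$

**Proof.** For complex $y$, let $\Pi_y(j)=e^{-y}y^j/j!$. The first two rows of the table cancel in $P_0-P_1$, leaving
$$P_0-P_1=\frac18\int\Phi\,d(\nu_1-\nu_0),$$
where
$$\Phi(t)=(\Pi_{x+t}\otimes\Pi_x-\Pi_x\otimes\Pi_{x+t})\otimes(\Pi_{\theta(x+t)}-\Pi_{\theta x}).$$

For a distribution $R$, write $\|f\|_R^2=\sum|f|^2/R$. We take $R=\Pi_z\otimes\Pi_z\otimes\Pi_{\theta z}$. Summing the exponential series gives
$$\|\Pi_y\|^2_{\Pi_z}=e^{|y-z|^2/z},\qquad\|\Pi_{\theta y}-\Pi_{\theta z}\|^2_{\Pi_{\theta z}}=e^{\theta|y-z|^2/z}-1.\tag{8}$$
For complex $|t|\le\rho$ we have $|x+t-z|\le2\rho$, so $|x+t-z|^2/z\le4D$. The first factor of $\Phi(t)$ thus has norm at most $2e^{4D}$. Since $\theta\le1$, convexity gives $e^{4\theta D}-1\le\theta e^{4D}$, so the second factor has norm at most $2\sqrt\theta e^{2D}$.

By Cauchy's integral formula, the $j$th Taylor coefficient of $\Phi$ has norm at most $4\sqrt\theta e^{6D}\rho^{-j}$. The terms with $j\le K$ integrate to zero, and $|t|\le\rho/2$ on the supports. Hence
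$$\|P_0-P_1\|_R\le\frac{\sqrt\theta e^{6D}}2\cdot\frac{\sigma^2}{\rho^2}\sum_{j>K}2^{2-j}=2\sqrt\theta\,e^{6D}2^{-K}\frac{\sigma^2}{\rho^2}.$$

The first row of the table gives $P_0,P_1\ge\frac{x}{2z}R$. Subadditivity of the squared Hellinger distance now yields
$$\Delta^2\le k\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2\le\frac{kz}{2x}\|P_0-P_1\|_R^2 .$$
Finally, use $z\le\rho^2$ and $kx\theta=100m$. ∎

**Lemma 11.** *Let $0<2a\le\ell\le b$, let $K\ge2$ be an integer, and put $B=\min\{2K/\sqrt{\ell b},\,2K^2/b\}$. If $aB\le1/2$, there are probability measures $\nu_0,\nu_1$ on $I=[-\ell,b]$ with the same first $K$ moments such that*
$$\nu_1(|t|\ge a)\ge\tfrac12,\qquad\int|t|\,d\nu_1\le a,\qquad\int|t|\,d\nu_0\le a^2B.$$

**Proof.** Let $Q$ be a polynomial of degree less than $K$, and write $\|Q\|_I$ for its supremum norm on $I$. The inequalities of Bernstein and Markov (DeVore and Lorentz, 1993, Chapter 4) state that
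$$|Q'(t)|\le\min\Big\{\frac{K}{\sqrt{(t+\ell)(b-t)}},\ \frac{2K^2}{b+\ell}\Big\}\|Q\|_I .$$
In particular, $|Q'|\le B\|Q\|_I$ on $[-a,a]$.

Let $J=I\setminus(-a,a)$. Then $\|Q\|_I\le\|Q\|_J+aB\|Q\|_I$, so $\|Q\|_I\le2\|Q\|_J$. It follows that
$$\Big|\frac a2\big(Q(a)-Q(-a)\big)\Big|\le2a^2B\,\|Q\|_J.$$
By the Hahn–Banach and Riesz theorems, this linear functional of $Q$ is represented by a signed measure on $J$ of total variation at most $2a^2B$. Divide that measure by $t$ and call the result $\mu$. Then
$$\int|t|\,d|\mu|\le2a^2B,\qquad|\mu|(J)\le2aB\le1,\qquad\int P\,d\mu=\frac{P(a)+P(-a)}2$$
for every polynomial $P=tQ$ of degree at most $K$.

Take $\nu_0=\mu_+/2$ and $\nu_1=(\delta_a+\delta_{-a})/4+\mu_-/2$, each completed to a probability measure by an atom at zero. The three displayed properties give all the claims. ∎

**Proof of Theorem 8.** Take two distributions $f,f'$ on two symbols, at distance $\epsilon$ and with Kullback–Leibler divergences $O(\epsilon^2)$. Compare the triple $(f,f',f)$ first with $(f,f',f')$ and then with $(f',f,f)$. Pinsker's inequality gives $m\epsilon^2\ge c_1$ and $n\epsilon^2\ge c_1$ for an absolute $c_1>0$.

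For $k\le k_0$, the right sides of (i)–(iii) are then $O(c/\epsilon^2)$, so the claims hold for small $c$. Assume from now on that $k>k_0$. In each part we suppose that the bound fails and contradict Lemma 9 by taking $c$ small.

*Part (i).* Take $D=K=1$, $\nu_0=\delta_0$ and $\nu_1=(\delta_a+\delta_{-a})/2$. Failure of the bound gives $m\epsilon^4\min\{x,x^2\}\le200c$. Since $x^2/\rho^2=\min\{x,x^2\}$,
$$a^2/\rho^2\le200cA^2/c_1\le1/4.$$
The measures therefore have the required support and satisfy (7). Lemma 10 with $\sigma^2=a^2$ gives $\Delta^2\lesssim m\epsilon^4\min\{x,x^2\}\lesssim c$, a contradiction.

*Part (ii).* Take $D=L$, $K=\lceil11D\rceil$, $b=\rho/2$ and $\ell=\min\{x,\rho/2\}$. Failure of the bound gives
$$\min\{\sqrt{xD},xD\}\le\sqrt{200c}\,\kappa.\tag{9}$$
We check the hypotheses of Lemma 11. Since $\ell b\ge xD/4$ and $b\ge D/2$,
$$B\le\frac{576}{x}\min\{\sqrt{xD},xD\}.$$
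By (9), $a^2B\le x\eta/100$ for small $c$, and hence $aB\le1/2$.

We have $a\le x/4$, and we also need $a\le\rho/4$. If $x\le D$, this holds because $\rho=D\ge x$. If $x>D$, then (9) and $\eta\le\epsilon$ give
$$a/\rho\le A\epsilon\sqrt{xD}\le A\sqrt{200c}\le1/4.$$

Lemma 11 thus provides measures satisfying (7). Their second moments agree, so $\sigma^2=2\int t^2d\nu_0\le\rho x\eta/100$. Since $m\eta^2\le e^D$, Lemma 10 gives
$$\Delta^2\le0.02\,e^{13D}4^{-11D}<0.01,$$
a contradiction.

*Part (iii).* Take $D=\log(e+k)$ and construct $\nu_0,\nu_1$ as in part (ii). Modify the last two rows of the table by removing the coin and always setting $Nr_i=x$. Under prior 0, add $t$ to $Nq_i$ when $t\sim\nu_1$ and to $Np_i$ when $t\sim\nu_0$. Under prior 1, do the opposite.

The proof of Lemma 9 is unchanged, and now
$$P_0-P_1=\frac14\Big(\int(\Pi_x\otimes\Pi_{x+t}-\Pi_{x+t}\otimes\Pi_x)\,d(\nu_1-\nu_0)\Big)\otimes\Pi_{\theta x}.$$
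The last factor does not affect the $\ell_1$ norm, whatever the value of $\theta$. The $\ell_1$ norm of the first factor is at most its $\|\cdot\|_{\Pi_z\otimes\Pi_z}$ norm. The Cauchy estimate in Lemma 10 therefore gives $\|P_0-P_1\|_1\le e^{4D}2^{-K}$. Hence $\Delta\le\frac12e^{5D}2^{-11D}<0.1$, a contradiction. ∎

## Appendix E. Proof of Corollary 3 & Corollary 4

**Proof of Corollary 3.** Suppose first that $m\le n$, and apply (4) with $\eta=\epsilon$. For $m\epsilon^2\ge C$, we have $\eta_*=\epsilon$ and $\Psi\asymp k/(\epsilon^2\log(e+m\epsilon^2))$. Moreover, (4) gives $S\ge U/(1+\zeta)-\zeta\epsilon$.

Output $p$ if $T>0$ and $q$ otherwise. By symmetry, assume that $p$ is the closer model. If (4) holds and $T\le0$, then $U\le2(1+\zeta)(\|r-p\|_1+\zeta\epsilon)$. Hence
$$\|q-r\|_1\le U+\|r-p\|_1\le(3+\gamma)\|r-p\|_1+\epsilon .$$
If $m>n$, use only $n$ real samples. The bound $n\gtrsim k/(\epsilon^2\log(e+k))$ implies $\log(e+n\epsilon^2)\gtrsim\log(e+k)$, so the previous case applies.

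Conversely, a selector solves our testing problem with tolerance $\epsilon$ and separation $7\epsilon$. Indeed, its output is within $5\epsilon$ of $r$, while the wrong simulator is at least $6\epsilon$ away. Theorem 2(c) gives $m\epsilon^2\gtrsim1$ and $n\gtrsim k/(\epsilon^2\log(e+k))$.

If $m\le n$, combining this with Theorem 2(b) proves the claim. If $m>n$, then $m\epsilon^2\gtrsim k/\log(e+k)$, so the logarithm in the claim is of order $\log(e+k)$ and part (c) suffices. ∎

**Proof of Corollary 4.** Set $m=n$. The inverse of $y\mapsto y\log(e+y)$ is of order $y/\log(e+y)$. The conditions $n\epsilon^2\gtrsim1$ and $n\gtrsim\Psi$ are therefore equivalent to the stated rate.

For the upper bound, apply (4) with $r=p$. If $U\le\eta$, then $T\le(1+\zeta)\eta_*$. If $U\ge\epsilon\ge(1+10\zeta)\eta_*$, then
$$\frac{\eta_*}{S}\le\frac{1+\zeta}{1+10\zeta}+\zeta\le1-3.5\zeta,$$
so $T\ge(1+2.5\zeta)\eta_*$. Thresholding at $(1+2\zeta)\eta_*$ separates the two cases.

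For the lower bound, a tolerant tester applied to $(r,p)$ solves our problem with separation $2\epsilon$ and $m=n$. Apply Theorem 2(b). ∎

## Appendix F. Proof of Theorem 5

Constants in this appendix may depend on $\beta,d,C_H$. We begin with two standard facts. The first is an $L_1$ version of the binning argument in Arias-Castro et al. (2018).

**Lemma 12.** *Suppose Assumption 3 holds.*

*1. There is a grid of $k\asymp\epsilon^{-d/\beta}$ equal bins such that $\|p-q\|_1\ge\epsilon$ implies that the bin masses satisfy $\sum_i|u_i|\ge\epsilon/4$.*

*2. For $\tau\le1$, the function $p-q$ can be estimated within $\tau$ in supremum norm, with probability $0.95$, from $O(\tau^{-2-d/\beta}\log(e/\tau))$ samples.*

**Proof.** Let $\mathcal P_h$ consist of the functions that are polynomials of degree less than $\beta$ on each cube of a grid of side $h$. By Taylor's theorem, $p-q$ is uniformly within $O(h^\beta)$ of some $P\in\mathcal P_h$.

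For claim 1, choose $h\asymp\epsilon^{1/\beta}$ so that this error is at most $\epsilon/6$. Split each cube into $J^d$ bins, and let $E$ denote averaging over bins. Norms on a finite-dimensional polynomial space are equivalent, so $\|P-EP\|_1\lesssim\|P\|_1/J$. For a large constant $J$,
$$\|E(p-q)\|_1\ge\tfrac12\|P\|_1-\epsilon/6\ge\epsilon/4.$$

For claim 2, project the difference of the empirical measures onto $\mathcal P_h$, with $h$ a small multiple of $\tau^{1/\beta}$. The projection is bounded in supremum norm and fixes $P$, so its bias is at most $\tau/2$. In a bounded local orthogonal basis there are $O(h^{-d})$ coefficients. Each is an average of variables whose size and variance are $O(h^{-d})$. Bernstein's inequality and a union bound show that the random error exceeds $\tau/2$ with probability $O(h^{-d})\exp(-cnh^d\tau^2)$. ∎

**Proof of Theorem 5, upper bound.** Assume $\eta\le\epsilon/1600$ and set $\tau=\min\{1,\epsilon^2/(1600\eta)\}$, so that $\tau\ge\epsilon$. Bin all the data as in Lemma 12. Binning does not increase $\|r-p\|_1$, and it gives $v_i\le2C_H/k$.

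From separate simulations, obtain $\hat u_i$ with $|\hat u_i-u_i|\le\tau/k$ for all $i$, and condition on these estimates. Let $G=\{i:|\hat u_i|>2\tau/k\}$. With fresh counts $X_i\sim\mathrm{Poi}(np_i)$ and $Y_i\sim\mathrm{Poi}(nq_i)$, set
$$g_i=s_i=\mathrm{sign}(\hat u_i)\quad(i\in G),\qquad g_i=\frac{k(X_i-Y_i)}{3\tau n},\ \ s_i=0\quad(i\notin G).$$
Run Compare with $\lambda=12C_H(1+\sqrt{m/k}+m\tau/k)$, and suppose that $H_0$ holds.

On $G$, the signs are correct and $|u_i|\ge\tau/k$. Off $G$, we have $|u_i|\le3\tau/k$. Thus $|\mathbb Eg_i|\le1$, and Theorem 6 gives $\alpha_i\le1/2$ off $G$. Therefore
$$S\ge\sum_{i\in G}|u_i|+\frac{k}{6\tau}\sum_{i\notin G}u_i^2\ge\frac{\epsilon^2}{384\,\tau}\ge4\eta .$$
The middle step holds because either $G$ or its complement carries at least $\epsilon/8$ of $\sum_i|u_i|$.

We now bound $V$. The last display gives $|G|\le kS/\tau$ and $\sum_{i\notin G}u_i^2\le6S\tau/k$. Also $r_i+v_i\lesssim1/k+|w_i|$ and $\mathrm{Var}(g_i)\lesssim k/(n\tau^2)$, and the weights are deterministic on $G$. Hence
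$$\sum_i(r_i+v_i)\,\mathbb E[g_i^2+s_i^2]\lesssim\frac S\tau+\eta+\frac{k}{n\tau^2}.$$
Treating the three terms of $\lambda$ separately gives
$$\sum_{i\notin G}\min\Big\{\frac\lambda m,|u_i|+|w_i|\Big\}^2\lesssim\frac{S\tau}k+\frac\eta m+\frac1m+\frac{\eta\tau}k .$$
Since $\eta\le S$, $\tau\le1$ and $m\le n$, we obtain
$$V\lesssim\frac{S}{m\tau}+\frac{k}{nm\tau^2},\qquad\frac V{S^2}\lesssim\frac1{m\epsilon^2}+\frac{k}{nm\epsilon^4}.$$
For large $C$, this gives $11\sqrt V<S/2$. Theorem 6 then shows that $T>0$ with conditional probability at least $0.9$. The case $H_1$ is symmetric. ∎

**Proof of Theorem 5, lower bound.** Fix a smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $\int\psi^2=1$. Comparing the densities $1$ and $1+\epsilon\psi/\|\psi\|_1$ gives $m\epsilon^2\gtrsim1$.

Divide the cube into $k$ equal cubic cells. Let $\psi_i$ be $\psi$ rescaled to cell $i$ without changing its height. There is a constant $c_\psi>0$ such that $1+\sum_iy_i\psi_i$ is a density satisfying Assumption 3 whenever $\max_i|y_i|\le c_\psi k^{-\beta/d}$.

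Use the priors of Appendix D with $z=x$, $\rho=\sqrt{xD}$ and $A=10/\|\psi\|_1$. A table entry $x+t$ now stands for the density $1+(t/x)\psi_i$ on cell $i$, and symbol $0$ is omitted. No normalization is needed. With probability at least $0.96$, the simulators are at distance at least $A\epsilon\|\psi\|_1/10=\epsilon$ and the misspecification is at most $\eta$. Thus Lemma 9 still holds.

The observation in a cell is a Poisson process. Its likelihood ratio against the flat process is the product of $1+(t/x)\psi_i$ over the observed points. For complex $t$, this ratio has mean one and squared $L^2$ norm $e^{|t|^2/x}$. For real data the squared norm is $e^{\theta|t|^2/x}$. These are the identities (8) with $z=x$, so Lemma 10 also holds.

*First term.* Take the largest $d$th power $k$ with $A\epsilon\le c_\psi k^{-\beta/d}$, so that $k\asymp\epsilon^{-d/\beta}$. Use $D=K=1$, $\nu_0=\delta_0$ and $\nu_1=(\delta_a+\delta_{-a})/2$. If $m\epsilon^4x$ is sufficiently small, then $a\le\rho/2$ and $\Delta^2\lesssim m\epsilon^4x$, contradicting Lemma 9. Hence $nm\gtrsim\epsilon^{-4-d/\beta}$.

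*Second term.* Take $D=L$ and $K=\lceil11D\rceil$. Let $k$ be the largest $d$th power with $\rho/(2x)\le c_\psi k^{-\beta/d}$, so that every $|t|\le\rho/2$ is allowed. Then
$$k\asymp(n/L)^{d/(2\beta+d)},\qquad\sqrt{xD}\asymp L\,(n/L)^{\beta/(2\beta+d)}.$$
We have $k\ge k_0$ for small $\epsilon$, because $n\ge m\gtrsim\epsilon^{-2}$ and $L\le\log(e+n)$.

Suppose $\sqrt{xD}\le c'\kappa$ for a small constant $c'$. Apply Lemma 11 with $\ell=b=\rho/2$, for which $B\le48\sqrt{D/x}$. As in part (ii) of Theorem 8, we have $a\le\rho/4$, $aB\le1/2$ and $a^2B\le x\eta/100$. Lemma 10 then gives $\Delta<0.1$, contradicting Lemma 9.

Therefore $\sqrt{xD}\gtrsim\kappa$, which rearranges to $n\gtrsim\kappa^{2+d/\beta}/L^{1+d/\beta}$. ∎
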